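\documentclass[aip,cha,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Controlling Mixing, Nonuniformly Hyperbolic Chaos in Period-Independent Time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Stalling can make the asymptotic convergence speed of Predictive Feedback Control independent of the target period~$p$, but the time to converge from a typical initial condition has still been observed to grow with~$p$. We prove that this growth can be removed. We consider $C^2$ diffeomorphisms with a compactly supported mixing invariant measure of positive entropy and without zero Lyapunov exponents. Predictions are exact, $p$ is sufficiently large, and time is counted in evaluations of the $p$th iterate. Suppose that only one exponent is positive, as is automatic in the plane. Then control with one scalar gain, switched on at a predicted close return and stalled for a single time step instead of a whole period, converges to an orbit of minimal period~$p$ with any prescribed probability below one. The time to reach a given accuracy is bounded independently of~$p$, and the control perturbations are exponentially small in~$p$. Near a mixing uniformly hyperbolic attractor, almost every initial condition converges to an orbit whose period divides~$p$. With several positive exponents, a matrix gain and a memory of one period also give period-independent time. An explicit horseshoe shows that the effect is nonlinear: stalling for whole periods can produce the same multipliers, yet it directly captures only an exponentially small fraction of initial conditions.
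\end{abstract}

\maketitle

\begin{quotation}
A controller that is asked for an orbit of period~$p$ starts wherever the chaotic system happens to be. Long periodic orbits are extremely unstable, and the linearized dynamics describe only a tiny neighborhood of each. Good linear stability therefore says little about how long the controller will take.

This article bounds the total time, transient included, for mixing maps with positive entropy and nonzero Lyapunov exponents whose evolution can be predicted exactly. If there is one unstable direction, alternating a scalar predictive feedback with single steps of the free dynamics attracts a whole strip around a periodic point. These strips are thin but numerous, and the chance of being in one does not tend to zero as the period grows. A bounded number of predictions then suffices, with high probability, for every large period.
\end{quotation}

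\section{Introduction}

Chaos control turns unstable periodic orbits of a chaotic system into attractors by means of small perturbations~\cite{OGY,Pyragas}. Predictive Feedback Control (PFC) does so by feeding back the difference between the present state and its prediction $p$ steps ahead~\cite{Vieira,Ushio,Polyak}. It has a single gain and does not need the location of the orbit. This suits tasks in which a period is requested and any orbit of that period will do, such as the selection of gaits for a walking robot~\cite{Steingrube}. In such tasks one wants to know how the reaction time depends on the period.

Bick, Kolodziejski, and Timme~\cite{BKT13,BKT14} showed that PFC slows down exponentially with~$p$. They also showed that stalling, that is, inserting whole periods of uncontrolled evolution, removes the slowdown from the linearized dynamics of typical planar maps. Their simulations of the nonlinear system did not reproduce this period independence: from random initial conditions, convergence times still grew with~$p$. They also asked for a theory of fractional stalling, in which the uncontrolled evolution lasts less than a period. Dmitrishin, Iacob, and Stokolos~\cite{DIS} later computed the multipliers of such a scheme and used it to find long orbits numerically. They singled out small basins of attraction as the harder difficulty.

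Here we prove that period-independent convergence times are attainable for the full nonlinear system. We assume that the map is a $C^2$ diffeomorphism which can be evaluated exactly, and that initial conditions are drawn from a compactly supported mixing invariant measure with positive entropy and nonzero Lyapunov exponents. Uniform hyperbolicity is not required; for example, H\'enon maps with Benedicks--Carleson parameters are covered. As in Ref.~\onlinecite{BKT14}, the unit of time is one evaluation of the $p$th iterate.

Our main result, Theorem~\ref{thm:main}, concerns the case of one positive exponent. The controller waits for a predicted close return, sets its scalar gain once, and from then on stalls for one time step after each control action. For every $\varepsilon>0$ and all large~$p$, it converges to an orbit of minimal period~$p$ with probability at least $1-\varepsilon$. It reaches an accuracy $\mathrm{tol}$ in time $O(1+\ln(1/\mathrm{tol}))$, with constants that do not depend on~$p$. Theorem~\ref{thm:matrix} gives the same time bound for any number of positive exponents, at the price of a matrix gain and a memory of one period.

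Section~\ref{sec:prelim} fixes the setting and defines the control. Section~\ref{sec:stab} proves a nonlinear stability estimate that is uniform in the period. In Section~\ref{sec:time} we bound the waiting time, deduce the main result, and compare it with whole-period stalling and with earlier work. Section~\ref{sec:several} treats several unstable directions, and the last section discusses limitations.

\section{Preliminaries}\label{sec:prelim}

Let $U\subset\R^N$ be open, let $f:U\to\R^N$ be a $C^2$ diffeomorphism onto its image, and let $X\subset U$ be compact with $f(X)=X$. We write $f_p=f^{\circ p}$ for the $p$th iterate, $\Fix(f_p)$ for its set of fixed points, $\ud f|_x$ for the derivative at~$x$, and $|\cdot|$ for the Euclidean norm. Probabilities refer to an invariant Borel probability measure~$\Pb$ on~$X$. Constants implied by $O(\cdot)$ never depend on~$p$.

\begin{defn}
The pair $(f,\Pb)$ is \emph{chaotic} if $\Pb$ is mixing, has positive entropy, and has no zero Lyapunov exponent. We let $d$ denote the number of positive exponents, counted with multiplicity, and $\chi>0$ the smallest modulus of an exponent.
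\end{defn}

By Ruelle's inequality~\cite{Ruelle} for $f$ and $f^{-1}$, positive entropy forces one positive and one negative exponent. For $N=2$ the last condition is therefore automatic and $d=1$. The Sinai--Ruelle--Bowen (SRB) measures of H\'enon maps with Benedicks--Carleson parameters are chaotic~\cite{BY93,BY00}. So is the SRB measure of a \emph{mixing hyperbolic attractor}~\cite{Bowen}, by which we mean a uniformly hyperbolic, topologically mixing attractor that is not a single point.

\subsection{Predictive Feedback Control and stalling}

PFC with gain $\mu\in\R$ and its stalled version~\cite{BKT14} with parameters $m,n\geq0$ iterate the maps
\[
g_{\mu,p}=\id+\mu(f_p-\id)\qquad\text{and}\qquad h^{(m,n)}_{\mu,p}=f_p^{\circ n}\circ g_{\mu,p}^{\circ m},
\]
respectively. Suppose that $x^*\in\Fix(f_p)$ and that $\ud f_p|_{x^*}$ has eigenvalues $\lambda_j$, the multipliers of~$x^*$. Then the multipliers of $g_{\mu,p}$ are $\kappa_j=1+\mu(\lambda_j-1)$, and those of $h^{(m,n)}_{\mu,p}$ are $\lambda_j^n\kappa_j^m$.

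\subsection{Fractionally Stalled Predictive Feedback Control}

The shortest possible stall gives the map
\[
\hat h_{\mu,p}=f\circ g_{\mu,p},
\]
which is considered in Ref.~\onlinecite{BKT14} in connection with the robot controller of Ref.~\onlinecite{Steingrube}. We add a rule for switching control on and a rule for choosing the gain.

\begin{defn}
Let $x_t=f_t(x_0)$ be an uncontrolled trajectory. Given a closed ball~$W$ and an integer $\Delta\geq1$, the \emph{window rule} sets
\[
\tau=\min\{t\in\{0,\Delta,2\Delta,\dots\}\mid x_t\in W\text{ and }f_p(x_t)\in W\}.
\]
Given $\delta>0$, the \emph{threshold rule} sets $\tau=\min\{t\geq0\mid |f_p(x_t)-x_t|<\delta\}$.
\end{defn}

\begin{defn}\label{def:control}
With $\tau$ given by one of these rules, \emph{Fractionally Stalled Predictive Feedback Control} leaves the system uncontrolled until time~$\tau$ and then iterates
\[
x_{t+1}=\hat h_{\mu,p}(x_t)\quad(t\geq\tau),\qquad\text{where}\quad \mu=-\frac{1}{\tr \ud f_p|_{x_\tau}}.
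\]
\end{defn}

A step costs at most one evaluation of $f_p$ and one of~$f$. The derivative is needed only once. A run in which some expression is undefined counts as a failure.

\section{Stability of Fractionally Stalled Control}\label{sec:stab}

We first recall the linear theory. We then find a neighborhood of a periodic orbit on which $\hat h_{\mu,p}$ converges at a rate that does not depend on~$p$.

\subsection{Local stability of periodic orbits}

Along a periodic orbit we have $\ud f_p|_{f(x^*)}\,\ud f|_{x^*}=\ud f|_{x^*}\,\ud f_p|_{x^*}$, so every factor $\ud g_{\mu,p}$ in the chain rule can be moved to the base point. For $q\geq1$, the $p$th iterate of $f_q\circ g_{\mu,p}^{\circ m}$ therefore has the multipliers
\begin{equation}\label{eq:mult}
\lambda_j^{q}\,\kappa_j^{mp}.
\end{equation}
For $m=q=1$ this formula is contained in Ref.~\onlinecite{DIS}. It shows that $\hat h_{\mu,p}^{\circ p}$ and $h_{\mu,p}^{(p,1)}$, which cost the same, also have the same multipliers. Any advantage of fractional stalling must come from the nonlinear dynamics.

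\subsection{Conditions for capture}

Write $v=(v^u,v^s)\in\R^d\times\R^{N-d}$ and $\pi(v)=(v^u,0)$. We use the norm $\norm v=\max(|v^u|,|v^s|)$, its closed unit ball~$\mathbb B$, and the induced operator norms. A matrix is \emph{$(\theta,M)$-hyperbolic} if it has the block form $\diag(A,B)$ with $\norm{A^{-1}}\leq\theta$, $\norm B\leq\theta$, and $\norm A\leq M$. Throughout,
\[
0<\theta<\sigma<\varrho<1,\qquad c_0=\frac{2}{1-\sigma},\qquad r_0=\min\Big(\sigma-\theta,\frac1{c_0}\Big).
\]

\begin{defn}
A $p$-periodic sequence of affine isomorphisms $\Psi_k$ of $\R^N$ is a system of \emph{$(\theta,M)$-charts} for $x^*\in\Fix(f_p)$ if $\Psi_k(0)=f_k(x^*)$, $\Psi_k(\mathbb B)\subset U$, and the maps $\phi_k=\Psi_{k+1}^{-1}\circ f\circ\Psi_k$ have two properties: $\ud\phi_k|_0=\diag(A_k,B_k)$ is $(\theta,M)$-hyperbolic, and $\norm{\ud^2\phi_k}\leq1$ on~$\mathbb B$. We then set
\[
R_k(x)=\max_{0\leq j\leq p}\norm{\Psi_{k+j}^{-1}(f_j(x))},
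\]
with $R_k(x)=\infty$ if $f_p(x)$ is undefined.
\end{defn}

Thus $R_k(x)$ measures the distance of the whole predicted segment from the periodic orbit. The charts are required to be affine because $g_{\mu,p}$ keeps its form under affine changes of coordinates. We need the following versions of the standard cone and distortion estimates.

\begin{lem}\label{lem:segment}
Suppose that $v_0,\dots,v_n$ satisfy $v_{j+1}=\phi_{k+j}(v_j)$ and $\norm{v_j}\leq R\leq r_0$.
\begin{enumerate}
\item[(a)] For all $j$ we have $\norm{v_j}\leq\max(\sigma^j\norm{v_0},\sigma^{n-j}\norm{v_n})$.
\item[(b)] Both $|v_0^u|$ and $|v_n^s|$ are at most $(\theta^n+c_0R)R$.
\item[(c)] Let $d=1$ and $\Lambda_n=A_{k+n-1}\cdots A_k$. The derivative $J$ of $\phi_{k+n-1}\circ\dots\circ\phi_k$ at~$v_0$ satisfies $\norm J\leq3|\Lambda_n|$ and $\norm{J-\Lambda_n\pi}\leq(\theta^n+2c_0R)|\Lambda_n|$.
\end{enumerate}
\end{lem}

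\begin{proof}
At $v_j$ the map $\phi_{k+j}$ differs from its linear part by at most $\norm{v_j}^2\leq(\sigma-\theta)\norm{v_j}$. Hence $|v_{j+1}^s|\leq\sigma\norm{v_j}$. Call $v_j$ unstable if $|v_j^u|\geq|v_j^s|$. In that case
\[
|v_{j+1}^u|\geq(\theta^{-1}-\sigma+\theta)\norm{v_j}\geq\sigma^{-1}\norm{v_j},
\]
so $v_{j+1}$ is unstable too, and $\norm{v_j}\leq\sigma^{n-j}\norm{v_n}$ by induction. If $v_j$ is not unstable, then none of its predecessors is, and $\norm{v_j}\leq\sigma^j\norm{v_0}$. This proves~(a). Part~(b) follows by iterating $|v_{j+1}^s|\leq\theta|v_j^s|+R^2$ and $|v_j^u|\leq\theta|v_{j+1}^u|+R^2$.

For (c), note that $\sum_j\norm{v_j}\leq c_0R\leq1$ by~(a). The $j$th factor of $J$ is within $\norm{v_j}$ of $\diag(A_{k+j},B_{k+j})$, whose norm is $|A_{k+j}|\geq1$. Expanding the product gives
\[
\norm{J-\diag(\Lambda_n,B_{k+n-1}\cdots B_k)}\leq|\Lambda_n|\Big(\prod_j(1+\norm{v_j})-1\Big)\leq2c_0R\,|\Lambda_n|.
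\]
Both claims follow, since the stable block has norm at most~$\theta^n$.
\end{proof}

The next estimate is the core of the argument.

\begin{prop}\label{prop:capture}
Let $d=1$. There are $r\in(0,r_0]$, $\omega\in(0,1)$, and $p_1$, depending only on $\theta,\sigma,\varrho,M,N$, with the following property. Suppose that $p\geq p_1$, that $x^*\in\Fix(f_p)$ has $(\theta,M)$-charts and unstable multiplier $\Lambda=A_{p-1}\cdots A_0$, and that $R_k(x)\leq r$. If
\begin{equation}\label{eq:gain}
|1+\mu\Lambda|\leq\omega,
\end{equation}
then
\begin{equation}\label{eq:contract}
R_{k+1}\big(\hat h_{\mu,p}(x)\big)\leq\varrho\,R_k(x).
\end{equation}
Moreover, $\mu=-1/\tr\ud f_p|_x$ satisfies~\eqref{eq:gain}.
\end{prop}

\begin{proof}
Put $\omega=\varrho/(2M+2)$. Choose $r\leq r_0/14$ and $p_1$ such that, for $p\geq p_1$,
\begin{equation}\label{eq:constants}
7\theta^p+107c_0r\leq\omega,\qquad \sigma(1+4\theta^p)\leq\varrho,\qquad N(\theta^p+2c_0r)\leq\omega/2.
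\end{equation}
Let $R=R_k(x)$, $\Phi_j=\phi_{k+j-1}\circ\dots\circ\phi_k$, $v_0=\Psi_k^{-1}(x)$, and $v_j=\Phi_j(v_0)$. Since $\Psi_{k+p}=\Psi_k$ is affine, $g_{\mu,p}(x)$ has the coordinate $w(1)$, where
\[
w(t)=v_0+t\mu(v_p-v_0).
\]
We have $\norm{v_p-v_0}\leq2R$, and \eqref{eq:gain} gives $|\mu\Lambda|\leq2$ and $|\mu|\leq2\theta^p$.

First we show that the prediction stays in the charts. As long as all $\Phi_j(w(t))$ with $0\leq j\leq p$ have norm at most~$r_0$, Lemma~\ref{lem:segment}(c) bounds their derivatives in~$t$ by $3|\Lambda|\,|\mu|\,2R\leq12R$. Because $13R<r_0$, it follows by continuity that $\norm{\Phi_j(w(t))}\leq13R$ for all $t\in[0,1]$. Set $w_j=\Phi_j(w(1))$.

Next we estimate the end point of the new prediction. Integrating Lemma~\ref{lem:segment}(c) over~$t$, with $13R$ in place of~$R$, gives
\[
w_p=v_p+\mu\Lambda\,\pi(v_p-v_0)+E,\qquad\norm E\leq4R(\theta^p+26c_0R).
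\]
We rewrite this as $w_p=(1+\mu\Lambda)\pi v_p+(\id-\pi)v_p-\mu\Lambda\pi v_0+E$. By Lemma~\ref{lem:segment}(b) and~\eqref{eq:constants},
\begin{equation}\label{eq:endpoint}
\norm{w_p}\leq\big(|1+\mu\Lambda|+7\theta^p+107c_0R\big)R\leq2\omega R.
\end{equation}

Stalling extends the prediction by the point $w_{p+1}=\phi_{k+p}(w_p)$, for which $\norm{w_{p+1}}\leq(M+1)\norm{w_p}\leq\varrho R$. At the other end, $\norm{w_0}\leq(1+4\theta^p)R$, so $\sigma\norm{w_0}\leq\varrho R$. Lemma~\ref{lem:segment}(a), applied to $w_0,\dots,w_{p+1}$, gives $\norm{w_j}\leq\varrho R$ for $1\leq j\leq p+1$. This is~\eqref{eq:contract}.

Finally, $\ud f_p|_x$ is conjugate to $\ud\Phi_p|_{v_0}$. The trace of a matrix is at most $N$ times its norm in modulus, so Lemma~\ref{lem:segment}(c) and \eqref{eq:constants} give $|\tr\ud f_p|_x-\Lambda|\leq\omega|\Lambda|/2$. The last claim follows.
\end{proof}

\subsection{A geometric interpretation}

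The following picture explains the estimate. The set $\{R_0\leq r\}$ is a strip along the stable manifold of~$x^*$, with length of order~$r$ and width of order $r/|\Lambda|$. The strip is curved, whereas the feedback is linear. Even with a perfect gain, a control action therefore leaves an error of order $R^2$ in the predicted point; cf.~\eqref{eq:endpoint}. A stall of one step multiplies this error by a bounded factor, and the next control action absorbs it. A stall of one period multiplies it by~$|\Lambda|$, which ejects the state from the strip unless $R$ is of order $|\Lambda|^{-1/2}$ or less. Section~\ref{sec:whole} confirms this in an example.

\section{Convergence Time for Chaotic Maps}\label{sec:time}

It remains to show that a typical trajectory soon enters one of the strips, and that the switching rules detect this. In the first two subsections $d$ is arbitrary.

\subsection{Close returns}

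\begin{defn}
A point $x$ \emph{shadows} $x^*\in\Fix(f_p)$ with constants $(\theta,M,r,C)$ if $x^*$ has $(\theta,M)$-charts such that $R_0(x)\leq r$, $\norm{\ud\Psi_0^{-1}}\leq C$, and $\norm{\ud\Psi_k}\leq C$ for all~$k$.
\end{defn}

We need Katok's closing lemma~\cite{Katok} in a form that supplies such charts, and we include a proof. It uses the persistence of hyperbolic splittings.

\begin{lem}\label{lem:split}
Let $\theta_0<1$, and let $J_k$ be a $p$-periodic sequence of matrices, each within $\eta$ of a $(\theta_0,M_0)$-hyperbolic matrix. If $\eta$ is small, there is a $p$-periodic sequence $H_k=\id+O(\eta)$ such that all $H_{k+1}^{-1}J_kH_k$ are block diagonal. The bound on $\eta$ and the implied constant depend only on $\theta_0$ and~$M_0$.
\end{lem}

\begin{proof}
Write $J_k=\left(\begin{smallmatrix}A_k&b_k\\c_k&B_k\end{smallmatrix}\right)$ and $H_k=\left(\begin{smallmatrix}\id&Z_k\\Y_k&\id\end{smallmatrix}\right)$. The requirement reads
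\[
Y_{k+1}=(c_k+B_kY_k-Y_{k+1}b_kY_k)A_k^{-1},\qquad
Z_k=A_k^{-1}(Z_{k+1}B_k+Z_{k+1}c_kZ_k-b_k).
\]
On the unit ball of $p$-periodic sequences with the supremum norm, the right-hand sides have Lipschitz constant at most $\theta_0^2+O(\eta)$, and at zero they are $O(\eta)$. The contraction principle gives a solution of size $O(\eta)$.
\end{proof}

\begin{lem}\label{lem:closing}
Let $(f,\Pb)$ be chaotic and $\theta>e^{-\chi}$. There is an $M$ such that, for every $r>0$, a set of full measure is covered by countably many measurable sets~$Q$ with the following property. There are $\delta,C>0$, depending on $Q$ but not on~$p$, such that every $x$ with $x,f_p(x)\in Q$ and $|f_p(x)-x|\leq\delta$ shadows a point of $\Fix(f_p)$ with constants $(\theta,M,r,C)$.
\end{lem}

\begin{proof}
Choose $\gamma>0$ with $\theta_0:=e^{-\chi+4\gamma}<\theta$. We use the Oseledets--Pesin reduction theorem and the tempering kernel lemma (Ref.~\onlinecite{KH}, Section~S.2). On an invariant set of full measure, they provide measurable invertible matrices $L(y)$ and a measurable function $\ell(y)\geq1$ such that
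\[
\norm{L(y)^{\pm1}}\leq\ell(y),\qquad \ell(f^{\pm1}(y))\leq e^\gamma\ell(y),
\]
and $L(f(y))^{-1}\ud f|_yL(y)$ is $(e^{-\chi+\gamma},M_1)$-hyperbolic for a constant~$M_1$. Put $M_0=e^{3\gamma}M_1$ and $M=M_0+1$. Let $\eta>0$ be small in terms of $\theta_0,\theta,M_0,r$. Cover the invariant set by countably many measurable sets $Q$, on each of which $\ell$ is bounded by some~$\ell_0$ and $\norm{L(y)^{-1}L(y')-\id}\leq\eta$ for all $y,y'\in Q$.

Let $x$ be as in the statement. Write $x_k=f_k(x)$ and $\langle k\rangle=\min(k,p-k)$, so that $\ell(x_k)\leq\ell_0e^{\gamma\langle k\rangle}$ for $0\leq k\leq p$. For $a>0$ define
\[
\tilde\Psi_k(v)=x_k+a\,e^{-3\gamma\langle k\rangle}L(x_k)v\qquad(0\leq k<p),
\]
extend periodically, and set $\tilde\phi_k=\tilde\Psi_{k+1}^{-1}\circ f\circ\tilde\Psi_k$. Then
\[
\norm{\ud\tilde\Psi_k}\leq a\ell_0e^{-2\gamma\langle k\rangle},\qquad
\norm{\ud\tilde\Psi_{k+1}^{-1}}\leq a^{-1}\ell_0e^{4\gamma\langle k\rangle+4\gamma}.
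\]
For small $a$, all sets $\tilde\Psi_k(2\mathbb B)$ lie in a fixed compact neighborhood of $X$ in~$U$. If $K$ bounds $\norm{\ud^2f}$ there, then $\norm{\ud^2\tilde\phi_k}\leq a\ell_0^3e^{4\gamma}K$ on~$2\mathbb B$. Fix $a$ so that this is at most~$\eta$, and put $\delta=a\eta/\ell_0$.

For $k<p-1$ we have $\tilde\phi_k(0)=0$, and $\ud\tilde\phi_k|_0$ is $(\theta_0,M_0)$-hyperbolic. For $k=p-1$ we have $\norm{\tilde\phi_k(0)}\leq\eta$, and $\ud\tilde\phi_k|_0$ is $L(x_0)^{-1}L(x_p)$ times such a matrix. Hence $\tilde\phi_k=\diag(A_k,B_k)+E_k$, where the linear part is $(\theta_0,M_0)$-hyperbolic and $E_k$ has $C^1$ norm $O(\eta)$ on~$2\mathbb B$. Here and below the implied constants depend only on $\theta_0$ and~$M_0$.

A periodic orbit is a $p$-periodic solution of
\[
v_k^u=A_k^{-1}\big(v_{k+1}^u-E_k^u(v_k)\big),\qquad v_{k+1}^s=B_kv_k^s+E_k^s(v_k).
\]
The right-hand sides define a contraction with constant $\theta_0+O(\eta)$, so there is a solution $v_k^*=O(\eta)$. Apply Lemma~\ref{lem:split} to $\ud\tilde\phi_k|_{v_k^*}$ and set $\Psi_k(v)=\tilde\Psi_k(v_k^*+H_kv)$. In these charts the linear parts are block diagonal and within $O(\eta)$ of $\diag(A_k,B_k)$. The second derivatives and the coordinates of $x_0,\dots,x_p$ are $O(\eta)$. For small $\eta$, therefore, $x$ shadows $x^*=\Psi_0(0)$ with $C=2\ell_0\max(a,a^{-1})$.
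\end{proof}

The orbit obtained in this way rarely has the wrong period.

\begin{lem}\label{lem:period}
Let $(f,\Pb)$ be chaotic, and fix constants $(\theta,M,r,C)$ with $r\leq r_0$. The points of $X$ that shadow some $x^*\in\Fix(f_p)$ of minimal period less than~$p$ lie in a measurable set $\mathcal E_p$ with $\Pb(\mathcal E_p)\to0$ as $p\to\infty$.
\end{lem}

\begin{proof}
Let $\mathcal T_n(x,\zeta)$ be the least $q\geq1$ such that $|f_{j+q}(x)-f_j(x)|<\zeta$ for $0\leq j<n$. For an ergodic measure of a continuous map of a compact metric space, $\lim_{\zeta\to0}\liminf_{n\to\infty}n^{-1}\ln\mathcal T_n(x,\zeta)$ equals the entropy almost everywhere~\cite{DW,Varandas}. Given $\varepsilon>0$, we can therefore fix $\zeta$ such that $\limsup_n\Pb(\mathcal T_n(\cdot,\zeta)\leq3n)\leq\varepsilon$.

Suppose that $x$ shadows $x^*$, whose minimal period is $q<p$. Then $q\leq p/2$. By Lemma~\ref{lem:segment}(a) there is an~$i$, independent of $p$ and~$x$, such that $|f_j(x)-f_j(x^*)|<\zeta/2$ for $i\leq j\leq p-i$. For large $p$ and $n=\lfloor p/3\rfloor$ this implies $\mathcal T_n(f_i(x),\zeta)\leq q\leq3n$. Since $\Pb$ is invariant and $\varepsilon$ is arbitrary, the outer measure of the set of such $x$ tends to zero.
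\end{proof}

\subsection{Waiting times}

For large $p$, mixing makes the state and its prediction nearly independent. A close return then resembles an encounter of two independent trajectories, and the time this takes does not involve~$p$.

\begin{prop}\label{prop:window}
Let $(f,\Pb)$, $\theta$, and $M$ be as in Lemma~\ref{lem:closing}, and let $r\in(0,r_0]$ and $\varepsilon\in(0,1)$. For $\Pb$-almost every~$z$, every sufficiently small ball $W$ centered at~$z$, and every sufficiently large~$\Delta$, there are $T,C,p_0$ such that the following holds for $p\geq p_0$ with probability at least $1-\varepsilon$. The window rule gives $\tau\leq T$, and $x_\tau$ shadows a point of minimal period~$p$ with constants $(\theta,M,r,C)$.
\end{prop}

\begin{proof}
By the density theorem for Radon measures~\cite{Mattila}, almost every $z$ is a $\Pb$-density point of one of the sets $Q$ of Lemma~\ref{lem:closing}. Every small ball $W$ centered at such a point has diameter at most~$\delta$, has measure $\alpha=\Pb(W)>0$, and satisfies $\Pb(W\setminus Q)\leq\varepsilon^2\alpha/72$. By mixing, every large $\Delta$ satisfies
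\[
\Pb\big(W\cap f_t^{-1}(W)\big)^2\leq(1+\varepsilon/8)\,\alpha^4\qquad\text{for all }t\geq\Delta.
\]
Put $n=\lceil8/(\varepsilon\alpha^2)\rceil$ and $T=n\Delta$, and note that $n\alpha^2\leq9/\varepsilon$.

For $0\leq j<n$, let $I_j$ be the event that the uncontrolled trajectory is in~$W$ at both times $j\Delta$ and $j\Delta+p$. Let $S$ be the number of these events that occur. As $p\to\infty$ with everything else fixed, mixing gives
\[
\Pb(I_j)\to\alpha^2,\qquad \Pb(I_i\cap I_j)\to\Pb\big(W\cap f_{(j-i)\Delta}^{-1}(W)\big)^2\quad(i<j).
\]
Chebyshev's inequality yields
\[
\limsup_{p\to\infty}\Pb(S=0)\leq\frac1{n\alpha^2}+\frac\varepsilon8\leq\frac\varepsilon4 .
\]
Now consider the event that some $I_j$ occurs with one of its two points outside~$Q$. By mixing again, its probability has upper limit at most $2n\alpha\,\Pb(W\setminus Q)\leq\varepsilon/4$. Finally, the probability that $x_{j\Delta}\in\mathcal E_p$ for some $j<n$ is at most $n\Pb(\mathcal E_p)\to0$. Outside these three events, Lemmas~\ref{lem:closing} and~\ref{lem:period} give the conclusion.
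\end{proof}

Under uniform hyperbolicity every close return can be used.

\begin{prop}\label{prop:threshold}
Let $X$ be a mixing hyperbolic attractor with SRB measure~$\Pb$. There are $\theta,M,C$ and a neighborhood $V$ of~$X$ with the following property. For every $r>0$ and every sufficiently small $\delta>0$ there are $c>0$ and $p_0$ such that the threshold rule satisfies, for $p\geq p_0$:
\begin{enumerate}
\item[(a)] if $x_0\in V$ and $\tau<\infty$, then $x_\tau$ shadows a point of $\Fix(f_p)$ with constants $(\theta,M,r,C)$;
\item[(b)] $\Pb(\tau>t)\leq e^{-ct}$ for all integers $t\geq0$;
\item[(c)] $\tau<\infty$ for Lebesgue almost every $x_0\in V$.
\end{enumerate}
\end{prop}

\begin{proof}
For $y\in X$, let $L(y)$ map $\R^d$ and $\R^{N-d}$ isometrically onto the unstable and stable spaces at~$y$, equipped with an adapted metric. For a small fixed~$a$, the maps $\Psi_k(v)=f_k(x^*)+aL(f_k(x^*))v$ are $(\theta,M)$-charts with $\norm{\ud\Psi_k^{\pm1}}\leq C$, where the constants are the same for all periodic points $x^*\in X$. Let $V$ be a small forward invariant neighborhood of~$X$. By the Anosov closing lemma (Ref.~\onlinecite{KH}, Theorem~6.4.15), an orbit segment in~$V$ of length $p$ whose end points are $\delta$-close stays within $O(\delta)$ of the orbit of a point of $\Fix(f_p)$. This orbit lies in $X$ because $X$ is locally maximal. This proves~(a).

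The system $(f,\Pb)$ is a continuous factor of a mixing subshift of finite type with a Gibbs measure for a H\"older potential~\cite{Bowen}. Fix a word whose centered cylinder projects to a set of diameter less than~$\delta$. Since the subshift is mixing, there is a $D$ such that any admissible sequence can be changed inside a block $[j-D,j+D]$ so as to show this word centered at~$j$. By the Gibbs inequality, such a change alters the measure of a long cylinder by a bounded factor. Hence, conditionally on all symbols outside the block, the word appears at $j$ with probability at least some $c_1\in(0,1)$.

Let $p>2D$. Choose times $t_1,\dots,t_n\in\{0,\dots,t\}$ greedily so that the $2n$ blocks centered at $t_i$ and $t_i+p$ are disjoint. Each choice excludes at most $3(4D+1)$ candidates, so we can reach $n\geq t/(12D+3)$. If the word appears at both $t_i$ and $t_i+p$, then $\tau\leq t_i$. Successive conditioning gives $\Pb(\tau>t)\leq(1-c_1^2)^n$, which proves~(b).

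By (b) and invariance, the open set $\{x\in V\mid |f_p(x)-x|<\delta\}$ has positive measure. The orbit of Lebesgue almost every point of $V$ equidistributes with respect to~$\Pb$ (Ref.~\onlinecite{Bowen}, Chapter~4), so it enters this set.
\end{proof}

\subsection{Period-independent convergence}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $(f,\Pb)$ be chaotic with exactly one positive Lyapunov exponent, and apply the control of Definition~\ref{def:control}.

(a) Let $e^{-\chi}<\varrho<1$ and $\varepsilon\in(0,1)$. Use the window rule with a sufficiently small ball~$W$, centered at $\Pb$-almost any point, and a sufficiently large~$\Delta$; neither choice depends on~$p$. Then there are $T,C,p_0$ such that the following holds for every $p\geq p_0$ with probability at least $1-\varepsilon$. We have $\tau\leq T$, and there is a point $x^*$ of minimal period~$p$ such that, for all $k\geq0$,
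\begin{equation}\label{eq:main}
\begin{aligned}
|x_{\tau+k}-f_k(x^*)|+|f_p(x_{\tau+k})-x_{\tau+k}|&\leq C\varrho^{k},\\
|g_{\mu,p}(x_{\tau+k})-x_{\tau+k}|&\leq C\varrho^{\,p+k}.
\end{aligned}
\end{equation}

(b) Let $X$ be a mixing hyperbolic attractor with SRB measure~$\Pb$, and use the threshold rule with a sufficiently small~$\delta$. Then there are $\varrho<1$, constants $C,c,p_0>0$, and a neighborhood $V$ of $X$ such that the following holds for every $p\geq p_0$. For Lebesgue almost every $x_0\in V$, and for $\Pb$-almost every~$x_0$, the time $\tau$ is finite and \eqref{eq:main} holds with some $x^*\in\Fix(f_p)$. Moreover, $\Pb(\tau>t)\leq e^{-ct}$, and the probability that $x^*$ has minimal period $p$ tends to one as $p\to\infty$.
\end{thm}

\begin{proof}
In (a), choose $e^{-\chi}<\theta<\sigma<\varrho$ and take $M$ from Lemma~\ref{lem:closing}. In (b), take $\theta$ and $M$ from Proposition~\ref{prop:threshold} and choose $\theta<\sigma<\varrho<1$. In both cases take $r$ from Proposition~\ref{prop:capture}. Propositions~\ref{prop:window} and~\ref{prop:threshold} give the assertions about $\tau$ and show that $x_\tau$ shadows a point~$x^*$.

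By Proposition~\ref{prop:capture}, the gain chosen at time $\tau$ satisfies~\eqref{eq:gain}. This condition involves only the multiplier of~$x^*$, so it remains valid, and induction gives $R_k(x_{\tau+k})\leq r\varrho^k$. Since $\norm{\ud\Psi_k}$ is bounded, both $x_{\tau+k}$ and $f_p(x_{\tau+k})$ are within $O(\varrho^k)$ of $f_k(x^*)$. Together with $|\mu|\leq2\theta^p$ this gives~\eqref{eq:main}.

In (a), the minimal period is $p$ by Proposition~\ref{prop:window}. In (b), the probability of a smaller period is at most $e^{-ct}+(t+1)\Pb(\mathcal E_p)$ for every~$t$. Let $p\to\infty$ and then $t\to\infty$.
\end{proof}

In (a), an accuracy $\mathrm{tol}<C$ is thus reached and kept after at most
\[
T+\left\lceil\frac{\ln(C/\mathrm{tol})}{\ln(1/\varrho)}\right\rceil
\]
steps, for all $p\geq p_0$. In (b), a bound of the same form holds for the expected number of steps.

The argument also gives lower bounds on the basin of attraction when there is no switching rule, and even when the gain is fixed in advance.

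\begin{cor}\label{cor:basin}
Let $(f,\Pb)$ be chaotic with $d=1$, and let $e^{-\chi}<\varrho<1$. There are $C,c>0$ such that the following holds for all large~$p$. Call $x_0$ successful if the iteration of $\hat h_{\mu,p}$ satisfies \eqref{eq:main} with $\tau=0$ and a point $x^*$ of minimal period~$p$.
\begin{enumerate}
\item[(a)] With $\mu=-1/\tr\ud f_p|_{x_0}$, the probability of success is at least~$c$.
\item[(b)] There is a gain $\mu_p$, independent of~$x_0$, for which it is at least $c/p$. For the SRB measure of a mixing hyperbolic attractor, $c/p$ can be replaced by $c/\sqrt p$.
\end{enumerate}
\end{cor}

\begin{proof}
Choose constants as in the proof of Theorem~\ref{thm:main}(a). One of the sets $Q$ of Lemma~\ref{lem:closing} has a subset $Q'$ of positive measure and diameter at most~$\delta$. The measure of $G_p=(Q'\cap f_p^{-1}(Q'))\setminus\mathcal E_p$ tends to $\Pb(Q')^2$. Every $x_0\in G_p$ shadows a point of minimal period~$p$ and is successful whenever \eqref{eq:gain} holds. This proves~(a).

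On $G_p$, Lemma~\ref{lem:segment}(c) and the bounds on $\ud\Psi_0^{\pm1}$ give $\ln|\Lambda|=\ln\norm{\ud f_p|_{x_0}}+O(1)$. This quantity ranges over an interval of length $O(p)$. One gain satisfies \eqref{eq:gain} for all $\Lambda$ of a given sign with $\ln|\Lambda|$ in a given interval of length $\ln(1+\omega)$. Hence $O(p)$ gains cover~$G_p$, and one of them succeeds with probability at least $c/p$.

On a mixing hyperbolic attractor, $\ln\norm{\ud f_p}$ differs by $O(1)$ from a Birkhoff sum of a H\"older function. This sum has variance $O(p)$ by exponential decay of correlations~\cite{Bowen}. By Chebyshev's inequality, $O(\sqrt p)$ gains then cover half of~$G_p$.
\end{proof}

\subsection{A speed limit for whole-period stalling}\label{sec:whole}

The next example shows that $h_{\mu,p}^{(m,n)}$ cannot take the place of $\hat h_{\mu,p}$ in the argument above. For $i\in\{0,1\}$, let $U_i$ be the open $\frac1{10}$-neighborhood of $[\frac{2i}3,\frac{2i+1}3]\times[0,1]$ in the maximum norm. Define
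\[
F(u,s)=\Big(3u-2i,\frac{s+2i}3\Big)\ \text{ on }U_i,\qquad\psi(u,s)=(u+s^2,s),\qquad f=\psi\circ F\circ\psi^{-1}.
\]
This is a horseshoe whose stable manifolds are parabolas. Let $\Pb$ be the image under $\psi$ of the product of two standard Cantor measures. Then $(f,\Pb)$ is chaotic with $d=1$, and every point of $\Fix(f_p)$ has the multipliers $\Lambda=3^p$ and $\Lambda^{-1}$.

The \emph{cell} of $x^*\in\Fix(f_p)$ is the set of points at which $f_p$ uses the same sequence of branches as at~$x^*$. We say that a control scheme \emph{captures $x$ directly} if there is an $x^*\in\Fix(f_p)$, linearly stable under the scheme, such that every point at which the scheme evaluates $f_p$ lies in the cell of the corresponding point of the orbit of~$x^*$.

\begin{prop}\label{prop:whole}
For this horseshoe there are $c,C>0$ such that the following holds for large~$p$. The points captured directly by $\hat h_{\mu,p}$ with $\mu=-3^{-p}$ have probability at least~$c$. The points captured directly by $h_{\mu,p}^{(m,n)}$ for some choice of $\mu,m,n$ have probability at most $C\,2^{-p/2}$.
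\end{prop}

\begin{proof}
The gain $\mu=-3^{-p}$ satisfies \eqref{eq:gain} for all orbits and makes them linearly stable by~\eqref{eq:mult}. Each chart domain $\Psi_k(\mathbb B)$ is connected and so lies in a single branch. Thus $\hat h_{\mu,p}$ directly captures the set $G_p$ from the proof of Corollary~\ref{cor:basin}.

Now suppose that $h_{\mu,p}^{(m,n)}$ captures $x=\psi(u,s)$ directly, with $x^*=\psi(u^*,s^*)$. Use the coordinates $\xi=u-u^*$ and $\zeta=s-s^*$, and put $\beta=1-\Lambda^{-1}\geq\frac23$. On the cell of $x^*$ we have $|\xi|\leq2/\Lambda$ and
\[
f_p(\xi,\zeta)=(\Lambda\xi,\zeta/\Lambda),\qquad
g_{\mu,p}(\xi,\zeta)=\big(\kappa_1\xi+\mu(1-\mu)\beta^2\zeta^2,\ \kappa_2\zeta\big),
\]
where $\kappa_1=1+\mu\beta\Lambda$ and $\kappa_2=1-\mu\beta$. Linear stability means $\Lambda^n|\kappa_1|^m<1$ and $\Lambda^{-n}|\kappa_2|^m<1$. The first condition gives $m\geq1$ and $0<-\mu\beta<2/\Lambda$, so $\kappa_2>1$. The second then gives $n\geq1$, and hence $|\kappa_1|^m<1/\Lambda$.

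Summing a geometric series, the first coordinate after $m$ control actions is
\[
\xi_m=\kappa_1^m\xi-\frac{(1-\mu)\beta}{\Lambda+2-\mu\beta}\,\big(\kappa_2^{2m}-\kappa_1^m\big)\,\zeta^2 .
\]
The denominator is at most $2\Lambda$, and $\kappa_2^{2m}-\kappa_1^m\geq\frac23$. Therefore $|\xi_m|\geq2\zeta^2/(9\Lambda)-2/\Lambda^2$. The image of this point under $f_p$ must lie in the cell again, so $|\xi_m|\leq2/\Lambda^2$. It follows that $\zeta^2\leq18/\Lambda$, whatever the parameters.

Under $\Pb$ the coordinates $u$ and $s$ are independent, and $x^*$ is determined by~$u$. An interval of length $l$ has Cantor measure $O(l^{\ln2/\ln3})$. Taking $l=O(3^{-p/2})$ completes the proof.
\end{proof}

By invariance, the uncontrolled trajectory reaches a state that whole-period stalling captures directly within $t$ steps with probability at most $C(t+1)2^{-p/2}$. Any rule that waits for such a state therefore needs exponential time in this example.

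\subsection{Relation to earlier results}

The stability theorems of Refs.~\onlinecite{Ushio,Polyak,BKT13,BKT14,DIS} are local, as are the results for delayed feedback in Refs.~\onlinecite{Postlethwaite,Sieber}. Bick, Timme, and Kolodziejski~\cite{BTK12} bound the probability of convergence of PFC from below by the measure of small balls around the stabilized points and of their preimages. They evaluate this bound for the fixed points of the logistic map, but do not estimate its dependence on~$p$. Miller and Yorke~\cite{MY} study the sizes of basins of periodic orbits for Newton's method.

The closest work is that of Dmitrishin, Iacob, and Stokolos~\cite{DIS}, which builds on Polyak's method~\cite{Polyak}. They iterate $\hat h_{\mu,p}$ and observe that linear stability requires the gain only up to a fixed relative error. They also propose gains computed from the derivative along the prediction, and our trace rule is a variant of this idea. That a mixing trajectory eventually falls into a basin appears there as an expectation, supported by computations at period~101. Theorem~\ref{thm:main} proves this for the switched scheme and bounds the time uniformly in the period. We know of no earlier bound of this kind for predictive control.

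Several ingredients are classical. Waiting for a favorable state goes back to Ott, Grebogi, and Yorke~\cite{OGY}, and a threshold on the predicted residual is used by Ushio and Yamamoto~\cite{Ushio}. Close returns are a standard way of locating periodic orbits~\cite{Auerbach}. That exponentially many thin strips can carry a fixed share of the measure also underlies the periodic orbit formula for the natural measure~\cite{GOY}. The additional step is Proposition~\ref{prop:capture}, which shows that one scalar feedback attracts an entire strip at a uniform rate.

\section{Several Unstable Directions}\label{sec:several}

\subsection{Limitation of a single gain}

The hypothesis $d=1$ cannot simply be dropped from Theorem~\ref{thm:main}. Suppose that an orbit has multipliers $|\lambda_1|>|\lambda_2|\geq2$ with $b:=2(|\lambda_2|+1)/(|\lambda_1|-1)\leq\frac12$, and that it is linearly stable for $f_q\circ g_{\mu,p}^{\circ m}$ with $q\geq1$. By~\eqref{eq:mult} we have $|\kappa_1|<1$, so $|\mu|<2/(|\lambda_1|-1)$ and $|\kappa_2|\geq1-b\geq e^{-2b}$. The condition $|\lambda_2|^q|\kappa_2|^{mp}<1$ then forces
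\[
mp>\frac{\ln2}{2b}.
\]
If $|\lambda_1/\lambda_2|$ grows exponentially with~$p$, so does the number of control actions between two stalls.

\subsection{Control with a matrix gain}

To avoid this limitation we compare a prediction of one step with the state of one period earlier, and correct only the unstable components. The law combines a delayed reference~\cite{Pyragas} with a projection gain in the spirit of Ref.~\onlinecite{OGY}. It can be read as a causal version of the refinement of pseudo-orbits by Grebogi, Hammel, Yorke, and Sauer~\cite{GHYS}.

\begin{defn}\label{def:matrix}
Let $p\geq2$, let $\tau$ be given by a switching rule, and shift time so that $\tau=0$. The system evolves by $x_{k+1}=f(y_k)$, where $y_k$ is the corrected state. For $0\leq k<p$ put $y_k=x_k$ and $J_k=\ud f|_{x_k}$, and extend $J_k$ periodically. Let $\Pi_k$ be the spectral projection of $J_{k+p-1}\cdots J_k$ for the eigenvalues outside the unit circle. For $k\geq p$ put
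\begin{equation}\label{eq:matrix}
y_k=x_k+J_k^{-1}\Pi_{k+1}\big(y_{k+1-p}-f(x_k)\big).
\end{equation}
\end{defn}

The correction vanishes on every orbit of period~$p$. Since $\Pi_{k+1}=J_k\Pi_kJ_k^{-1}$, the gains are obtained once, from one spectral decomposition and $O(p)$ matrix operations. After that, each period of control costs as much as two evaluations of~$f_p$, together with $p$ matrix--vector products.

\begin{thm}\label{thm:matrix}
Let $(f,\Pb)$ be chaotic with any number of positive Lyapunov exponents. Both parts of Theorem~\ref{thm:main} hold for the control of Definition~\ref{def:matrix} if \eqref{eq:main} is replaced by
\[
|x_{\tau+k}-f_k(x^*)|+|y_{\tau+k}-x_{\tau+k}|\leq C\varrho^{\,k/p}\qquad(k\geq0).
\]
In particular, on these runs an accuracy $\mathrm{tol}<1$ is reached within $O(1+\ln(1/\mathrm{tol}))$ periods after time~$\tau$.
\end{thm}

\begin{proof}
Choose $\theta$ and $M$ as in the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:period} and Propositions~\ref{prop:window} and~\ref{prop:threshold} hold for every~$d$ and every small~$r$. It therefore suffices to prove the estimate when $\tau=0$ and $x_0$ shadows~$x^*$, with $r$ small in terms of $\theta,\varrho,M$. The implied constants below depend only on $\theta$ and~$M$.

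Let $v_k=\Psi_k^{-1}(x_k)$, $w_k=\Psi_k^{-1}(y_k)$, and $D_k=\diag(A_k,B_k)$. In the charts, $J_k$ is within $r$ of~$D_k$. By Lemma~\ref{lem:split} it equals $H_{k+1}\diag(A_k',B_k')H_k^{-1}$, where $H_k=\id+O(r)$ and the blocks are within $O(r)$ of $A_k$ and~$B_k$. For small $r$ the first block expands and the second contracts, so $\Pi_k$ becomes $H_k\pi H_k^{-1}$. The gain in \eqref{eq:matrix} becomes
\[
K_k=H_k\diag\big((A_k')^{-1},0\big)H_{k+1}^{-1}=\diag(A_k^{-1},0)+O(r).
\]
Because the charts are affine and $p$-periodic, the controlled dynamics for $k\geq p$ read
\[
v_k=\phi_{k-1}(w_{k-1}),\qquad w_k=v_k+K_k\big(w_{k+1-p}-\phi_k(v_k)\big).
\]
Suppose that $R:=\max(\norm{w_{k-1}},\norm{w_{k+1-p}})\leq r$. Then $v_k=D_{k-1}w_{k-1}+O(rR)$ lies in~$\mathbb B$, and $\phi_k(v_k)=D_kv_k+O(rR)$. Substituting gives
\[
w_k=\big(A_k^{-1}w^u_{k+1-p},\ B_{k-1}w^s_{k-1}\big)+O(rR).
\]
Hence $\norm{w_k}\leq(\theta+O(r))R\leq\varrho R$ for small~$r$. Since $\norm{w_k}\leq r$ for $0\leq k<p$, induction yields $\norm{w_k}\leq r\varrho^{\lfloor k/p\rfloor}$ for all~$k$. The claim follows from $\norm{v_k}\leq(M+1)\norm{w_{k-1}}$ and the bound on $\norm{\ud\Psi_k}$.
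\end{proof}

\section{Discussion}

For mixing maps with positive entropy and nonzero Lyapunov exponents, the instability of long periodic orbits need not lengthen the time it takes to control them. Measured in evaluations of the $p$th iterate, this time stays bounded as $p$ grows, with any prescribed reliability below one and with the transient included. With one unstable direction a single scalar gain suffices, provided that control is stalled for one step at a time. The multipliers do not reveal the benefit of this choice.

The results have limits. They concern large periods and prescribe the period rather than the orbit. The constants depend on the map and on the reliability, and we have not estimated them. The scalar scheme applies perturbations that are exponentially small in~$p$, so the state and the model must be known to a number of digits proportional to~$p$. To our knowledge, the hypotheses have not been verified for the natural measure of the H\'enon map at its classical parameters, or for that of the neuromodule studied in Ref.~\onlinecite{BKT14}.

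Two questions remain open. Proposition~\ref{prop:whole} treats direct capture in one example, and it would be interesting to know whether whole-period stalling needs exponential time on every attractor with curved stable manifolds. Also, without a switching rule we obtain only the lower bounds of Corollary~\ref{cor:basin}. High reliability in that setting would require an analysis of the controlled dynamics far from close returns.

\end{document}
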